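# Integrated empirical processes indexed by convex functions, with an entropy criterion in dimension three

Claude

*Autonomous unpublished manuscript*

We study the $r$-fold integrated empirical process ($r\ge1$) of a random vector $X$ in $\mathbb R^d$, indexed by the convex 1-Lipschitz functions that vanish at the origin. For $r=1$, its supremum norm is $\sqrt n$ times the multivariate stop-loss distance between the empirical and the true distribution. If $d\le2$, the process converges weakly if and only if $\mathrm E|X|^{2r}<\infty$. If $d=3$, this moment implies the law of the iterated logarithm but not the central limit theorem. We prove that the latter holds if, in addition, the sequence $\mathrm E[|X|^{2r};\,e^j\le|X|<e^{j+1}]$ has finite Shannon entropy. This condition is also necessary when $X$ is rotation invariant or, more generally, when its direction charges a fixed spherical cap uniformly at all large radii. As an application, the minimax rate for estimating a law on $\mathbb R^3$ with $\mathrm E|X|^2\le1$ in stop-loss distance is $\sqrt{(\log\log n)/n}$. The main tool is a maximal inequality for monotone families of superharmonic functions on a finite network.

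*Keywords:* convex order; Donsker class; integrated empirical process; maximal inequality; Shannon entropy; stop-loss distance

## 1. Introduction

Many probability metrics are suprema of differences of expectations, so their plug-in estimators are governed by an empirical process. When the test functions are unbounded, the basic question is how heavy the tails of the distribution may be. On the line, del Barrio *et al.* [5] answered it for the Kantorovich metric. Cárcamo [3] answered it for the $r$-fold integrated empirical process in $L^p$, $p<\infty$. For $p=\infty$, the case of the stop-loss distance, he proved that the Lorentz condition

$$\int_0^\infty t^{r-1}\sqrt{\mathrm P(|X|>t)}\,dt<\infty\tag{1}$$

is sufficient, and noted that it might not be optimal [3, Theorem 2 and Remark 6]. We consider the supremum norm problem for random vectors.

Let $X$ have law $P$ on $\mathbb R^d$, and let $P_n$ be the empirical measure of a sample of size $n$. We fix $r\ge1$ and assume $\mathrm E|X|^r<\infty$. Put

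$$\mathcal C:=\{f:\mathbb R^d\to\mathbb R\ \text{convex and 1-Lipschitz},\ f(0)=0\},\qquad f^{\langle r\rangle}:=|f|^{r-1}f.$$

The *$r$-fold integrated empirical process* is

$$\mathbb I_n^{[r]}(f):=\sqrt n\,(P_n-P)f^{\langle r\rangle},\qquad f\in\mathcal C .$$

For $f\ge0$, it equals $r\int_0^\infty t^{r-1}\sqrt n(P_n-P)\{f>t\}\,dt$. For $d=1$ and $f(x)=(x-t)_+$, it is the process of [3] up to a constant factor. The *stop-loss distance* is

$$\mathrm{SL}(P,Q):=\sup_{f\in\mathcal C}|Pf-Qf|.$$

On the line, it agrees with the classical one within a factor 3. The class $\mathcal C$ arises in at least three settings.

1. *Stochastic orderings*: $P$ precedes $Q$ in the convex order exactly when $T(P,Q):=\sup_{f\in\mathcal C}(Pf-Qf)$ vanishes. For inference on this order, see Domingo-Enrich *et al.* [6] and, through Wasserstein projections, Kim *et al.* [10] and Ruan [15].

2. *Weak transport*: $T(P,Q)$ is the minimum of $\mathrm E|X-\mathrm E(Y|X)|$ over all couplings of $P$ and $Q$ (Gozlan *et al.* [8]).

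3. *Multivariate risk measures*: By Kantorovich duality, $\mathrm{SL}(P_n,P)$ bounds simultaneously the plug-in errors of all maximal covariances $\sup\mathrm E\langle X,U\rangle$, where $U$ has a prescribed law on the unit ball (see Wiesel and Zhang [19]).

For bounded $X$ and $d\le3$, weak convergence of $\mathbb I_n^{[r]}$ follows from the entropy estimate of Bronshtein [2]. For $d\ge4$, it fails already for $r=1$ and the uniform law on a cube, by the matching lower estimate [2, 9] and Sudakov's minoration. For unbounded $X$ and $d\le 3$, the best criterion we know comes from splitting space into shells and adding their contributions, as in van der Vaart [17]. In terms of

$$w_j:=\mathrm E\big[|X|^{2r};\ e^j\le|X|<e^{j+1}\big],\qquad j\in\mathbb Z,\tag{2}$$

it requires $\sum_j\sqrt{w_j}<\infty$, which is (1) again.

We show that for $d\le2$ the exact condition is $\sum_jw_j<\infty$. (For $d=1$, this can also be obtained from Vapnik–Chervonenkis theory.) For $d=3$, the condition

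$$\sum_jw_j<\infty\quad\text{and}\quad\sum_jw_j\log(1/w_j)<\infty$$

is sufficient for every $X$, and necessary under the angular condition (A) of Section 4. Rotation invariant laws satisfy (A), so this is the weakest sufficient condition that depends only on the law of $|X|$.

Section 2 collects auxiliary facts. Section 3 contains the maximal inequality, which allows us to treat all shells at once. The main result (Theorem 2) and the law of the iterated logarithm are proved in Section 4. Section 5 gives statistical applications, and some remarks close the paper.

## 2. Definitions and auxiliary results

The letters $C,c$ denote positive constants that may change from line to line, and $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric signs. The set $\mathcal C$ is compact and metrizable under locally uniform convergence. By dominated convergence, $\mathbb I_n^{[r]}$ takes values in the separable Banach space $C(\mathcal C)$, whose supremum norm is denoted by $\|\cdot\|$. We use the symmetrization, contraction, Sudakov–Fernique and Dudley inequalities in their standard forms [13, 18].

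An *isonormal process* on $L^2(\mu)$ is a centered Gaussian process whose covariance is the inner product. If $\mathrm E|X|^{2r}<\infty$ and $\mathbb W_P$ is isonormal on $L^2(P)$, we set

$$\gamma_r(P):=\sup_{F\subset\mathcal C\text{ finite}}\mathrm E\max_{f\in F}\mathbb W_P\big(f^{\langle r\rangle}\big).$$

For a nonnegative sequence $w$ with $|w|:=\sum_jw_j<\infty$, define

$$\mathcal H(w):=\sum_jw_j\log\frac{e|w|}{w_j}=\min_q\sum_jw_j\log\frac e{q_j}.\tag{3}$$

Terms with $w_j=0$ are omitted, and the minimum is over probability vectors $q$. The second equality is Gibbs' inequality. It shows that $\mathcal H$ is nondecreasing and homogeneous of degree one, and that $\mathrm E\mathcal H(\hat w)\le\mathcal H(\mathrm E\hat w)$ for a random sequence $\hat w$.

**Lemma 1.** *Let $n\ge3$, $x_1,\dots,x_n\in\mathbb R^d$ and $w_j=\sum_i|x_i|^{2r}I_{\{e^j\le|x_i|<e^{j+1}\}}$. Then $\mathcal H(w)\le C|w|\log\log n$.*

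**Proof.** Assume $w\ne0$, and let $J$ be the largest index with $w_J>0$. The probabilities $p_k=w_{J-k}/|w|$, $k\ge0$, satisfy $p_k\le ne^{2-2k}$. Hence $\sum_kkp_k\le\log n+C$. Take $q_{J-k}=1/((k+1)(k+2))$ in (3). By Jensen's inequality, $\mathcal H(w)\le|w|\big(1+2\log(2+\sum_kkp_k)\big)$. □

Bronshtein's theorem ([2], or [18, Corollary 2.7.10]) states that the covering numbers of $\mathcal C$ in the supremum norm on a ball of radius $R$ satisfy

$$\log N(\epsilon)\le C_{R,d}\,\epsilon^{-d/2}.\tag{4}$$

This controls the effect of slightly moving the points of one shell.

**Lemma 2.** *Let $d=3$, and let $\mu$ be a measure of finite mass $M$ on $\{e^j\le|x|<e^{j+1}\}$. Let $x\mapsto x'$ be measurable, with $|x-x'|\le\eta|x|$ for some $\eta\le1$. Put $\bar f(x)=(f(x)-f(x'))/|x|$. If a centered process $(Z_f)_{f\in\mathcal C}$ has sub-Gaussian increments for the distance $\|\bar f-\bar g\|_{L^2(\mu)}$, then $\mathrm E\max_{f\in F}Z_f\le C\sqrt M\,\eta^{1/4}$ for every finite $F\subset\mathcal C$.*

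**Proof.** The map $f\mapsto e^{-j}f(e^j\cdot)$ preserves $\mathcal C$, so we may take $j=0$. The distance is then at most $2\sqrt M\min\{\eta,\sup_{|x|\le2e}|f-g|\}$. Dudley's inequality and (4) give the bound $C\sqrt M\int_0^{\eta}\epsilon^{-3/4}d\epsilon$. □

## 3. A maximal inequality for superharmonic functions

Let $V$ be a finite set. Let $L$ be a symmetric positive definite matrix indexed by $V$, with nonpositive off-diagonal entries. The main example is the Laplacian of an electrical network with a grounded boundary. The Green matrix $G=L^{-1}$ has nonnegative entries. We write

$$\mathcal E(g):=\langle g,Lg\rangle,\qquad\|\rho\|_G^2:=\langle\rho,G\rho\rangle,$$

so that $\|\rho\|_G=\sup\{\langle\rho,g\rangle:\mathcal E(g)\le1\}$. A function $g$ on $V$ is *superharmonic* if $Lg\ge0$. In that case $g\ge0$.

**Theorem 1.** *Let $y_1,\dots,y_N\in V$ and $a_1,\dots,a_N\in\mathbb R$. Then*

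$$\mathrm E\sup\sum_{i=1}^N\varepsilon_ia_i\,g_i(y_i)\le9\Big(\sum_{i=1}^Na_i^2\,G(y_i,y_i)\Big)^{1/2},$$

*where the supremum is over all superharmonic $g_1\ge g_2\ge\dots\ge g_N$ with $\mathcal E(g_1)\le1$.*

If all the $g_i$ are required to be equal, the bound follows from the Cauchy–Schwarz inequality. The theorem says that a monotone dependence on $i$ costs only a constant. The first step of the proof is a discrete obstacle problem, of the kind that describes the divisible sandpile (Levine and Peres [14]).

**Proof.** We may assume that all $a_i\ne0$. Put $s_i=a_i^2G(y_i,y_i)$ and $S=\sum_is_i$.

*Step 1: a deterministic sequence of measures.* We construct $\rho_N=0,\rho_{N-1},\dots,\rho_0$ backwards. Given $\rho_i\ge0$, let $q_i$ minimize

$$\tfrac12\mathcal E(q)+\langle\rho_i,q\rangle-s_i\log q(y_i)$$

over $q\ge0$ with $q(y_i)>0$. A minimizer exists by coercivity. Set $\rho_{i-1}=\rho_i+Lq_i$ and $\pi_i=\rho_{i-1}(y_i)$. The first-order conditions are

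$$\rho_{i-1}\ge0,\qquad\rho_{i-1}(x)q_i(x)=0\quad(x\ne y_i),\qquad\pi_iq_i(y_i)=s_i.\tag{5}$$

They imply

$$Lq_i(x)\le0\quad(x\ne y_i),\qquad\mathcal E(q_i)\le s_i,\qquad\pi_i\ge|a_i|.\tag{6}$$

Indeed, let $x\neq y_i$. If $q_i(x)=0$, the first claim follows from the signs of the entries of $L$. Otherwise $Lq_i(x)=-\rho_i(x)\le 0$. Next, $\mathcal E(q_i)=\langle q_i,\rho_{i-1}-\rho_i\rangle\le s_i$. Therefore $q_i(y_i)^2\le G(y_i,y_i)s_i$, which gives the third claim.

Moreover, $\|\rho_i\|_G^2=\|\rho_{i-1}\|_G^2-2s_i+\mathcal E(q_i)$. Summing over $i$, we get

$$\|\rho_0\|_G^2\le2S.\tag{7}$$

*Step 2: a random sequence of signed measures.* Starting from $z_0=0$, define

$$\theta_i=I_{\{|z_{i-1}(y_i)|\le3\pi_i\}},\qquad z_i'=z_{i-1}+\theta_i\varepsilon_ia_i\delta_{y_i},$$

$$\eta_i=z_i'(y_i)/\pi_i,\qquad z_i=z_i'-\eta_iLq_i.$$

We claim that

$$|z_i'|\le4\rho_{i-1},\qquad|\eta_i|\le4,\qquad|z_i|\le4\rho_i.\tag{8}$$

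Suppose that $|z_{i-1}|\le4\rho_{i-1}$. The first two bounds follow from $|a_i|\le\pi_i$ and the definition of $\theta_i$. For $x\ne y_i$, (6) gives $|z_i(x)|\le4\rho_{i-1}(x)-4Lq_i(x)=4\rho_i(x)$. Finally, $z_i(y_i)=\eta_i\rho_i(y_i)$. This proves (8) by induction.

*Step 3: the indices with $\theta_i=1$.* Let $(g_i)$ be admissible, and put $g_{N+1}=0$. We have $\theta_i\varepsilon_ia_i\delta_{y_i}=z_i-z_{i-1}+\eta_iLq_i$. The functions $g_i-g_{i+1}$, $q_i$ and $Lg_i$ are nonnegative. Summation by parts, (8) and (7) therefore yield

$$\begin{aligned}\sum_i\theta_i\varepsilon_ia_ig_i(y_i)&=\sum_i\langle z_i,g_i-g_{i+1}\rangle+\sum_i\eta_i\langle q_i,Lg_i\rangle\\&\le4\sum_i\langle\rho_i,g_i-g_{i+1}\rangle+4\sum_i\langle\rho_{i-1}-\rho_i,g_i\rangle\\&=4\langle\rho_0,g_1\rangle\le4\sqrt{2S}.\end{aligned}\tag{9}$$

*Step 4: the other indices have small weight.* By (5) and (8), $\langle z_i',q_i\rangle=\eta_is_i$. With (6), this gives

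$$\|z_i\|_G^2=\|z_i'\|_G^2-2\eta_i^2s_i+\eta_i^2\mathcal E(q_i)\le\|z_i'\|_G^2-\eta_i^2s_i.$$

Since $\varepsilon_i$ is independent of $(z_{i-1},\theta_i)$, we also have $\mathrm E\|z_i'\|_G^2\le\mathrm E\|z_{i-1}\|_G^2+s_i$. Hence $\mathrm E\sum_i\eta_i^2s_i\le S$. Let $U=\{i:\theta_i=0\}$. As $|\eta_i|>3$ for $i\in U$,

$$\mathrm E\sum_{i\in U}s_i\le S/9.\tag{10}$$

*Step 5: conclusion.* Let $\kappa<\infty$ be the least constant such that

$$\mathrm E\sup\sum_{i\in I}\varepsilon_ia_ig_i(y_i)\le\kappa\Big(\sum_{i\in I}s_i\Big)^{1/2}\qquad\text{for all }I\subset\{1,\dots,N\}.$$

Changing any of the signs with index in $U$ leaves the construction of Step 2 unchanged. Conditionally on $U$, these signs are therefore independent and symmetric. By (9), (10) and Jensen's inequality, the expected supremum of the full sum is at most $(4\sqrt2+\kappa/3)\sqrt S$.

The same argument applies to every subsequence $I$, because its first function is at most $g_1$. Thus $\kappa\le4\sqrt2+\kappa/3$, and $\kappa\le6\sqrt2<9$. □

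## 4. Integrated empirical processes in $C(\mathcal C)$

For $d=3$, necessity requires an assumption on the direction of $X$, since $X$ could lie in a plane. We use the following one.

**(A)** There are $j_0\in\mathbb Z$, $c_0>0$ and a nonempty open cap $\Sigma\subset S^2$ such that, for all Borel sets $A\subset[e^{j_0},\infty)$ and $B\subset S^2$,

$$\mathrm P\big(|X|\in A,\ X/|X|\in B\big)\ge c_0\,\mathrm P(|X|\in A)\,\mathrm{area}(B\cap\Sigma).$$

**Theorem 2.** *Let $d\le3$, $r\ge1$ and $\mathrm E|X|^r<\infty$, and let $w$ be given by (2). Consider the following assertions.*

(a) *$\mathrm E|X|^{2r}<\infty$ and, if $d=3$, also $\mathcal H(w)<\infty$.*

(b) *$\mathbb I_n^{[r]}$ converges weakly in $C(\mathcal C)$ to a centered Gaussian process $\mathbb I_P^{[r]}$.*

(c) *$\sup_n\mathrm E\|\mathbb I_n^{[r]}\|<\infty$.*

(d) *The sequence $\|\mathbb I_n^{[r]}\|$ is bounded in probability.*

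*For $d\le2$, they are equivalent. For $d=3$,* (a) *implies the other three for every $X$, and all four are equivalent under* (A).

### 4.1. The upper bound

**Proposition 1.** *Let $x_1,\dots,x_n\in\mathbb R^d\setminus\{0\}$, $a_1,\dots,a_n\in\mathbb R$ and $w_j=\sum_ia_i^2I_{\{e^j\le|x_i|<e^{j+1}\}}$. Then, for an absolute constant $C$,*

$$\mathrm E\sup_{f\in\mathcal C}\sum_i\varepsilon_ia_i\frac{f(x_i)}{|x_i|}\le\begin{cases}C|w|^{1/2},&d\le2,\\ C\,\mathcal H(w)^{1/2},&d=3.\end{cases}$$

**Proof.** The case $d=1$ is contained in the case $d=2$. Split the points among the $2d$ cones over the faces of $[-1,1]^d$. By monotonicity and homogeneity of $\mathcal H$, we may assume that $|w|=1$, that all $a_i\ne0$, and that

$$x_i=t_i(y_i,1),\qquad y_i\in[-1,1]^{d-1},\qquad0<t_1\le\dots\le t_n.$$

Put $f_t(y)=f(ty,t)/t$ and $a_i'=a_it_i/|x_i|$. Then $|a_i'|\le|a_i|$, and the sum to be estimated is $\sum_i\varepsilon_ia_i'f_{t_i}(y_i)$.

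The function $f_t$ is convex and 1-Lipschitz, and $|f_t|\le3$ on $[-2,2]^{d-1}$. It is nondecreasing in $t$, because $f$ is convex and $f(0)=0$. Define

$$g_t(y)=\min\{3-f_t(y),\ 6(2-|y|_\infty)\},\qquad y\in[-2,2]^{d-1}.$$

This function is concave and 6-Lipschitz in $y$, and nonincreasing in $t$. It vanishes on the boundary and equals $3-f_t$ on $[-1,1]^{d-1}$. The signs are symmetric, and terms that do not depend on $f$ have mean zero. We may therefore replace $f_t$ with $g_t$.

*The case $d=2$.* Take $V=h\mathbb Z\cap(-2,2)$, with $h=2^{-k}$, conductances $1/h$ between neighbors, and grounded endpoints. Each $g_t$ is superharmonic, $\mathcal E(g_t)\le144$, and $G(y,y)\le1$. Round the $y_i$ to $V$, apply Theorem 1, and let $h\to0$.

*The case $d=3$.* Let $Z_l=2^{-l}\mathbb Z^2\cap[-1,1]^2$ and $l_j=1+\lceil2\log_2(1/w_j)\rceil$. If $x_i$ lies in shell $j$, put $l(i)=l_j$ and replace $y_i$ with a nearest point $y_i'\in Z_{l_j}$. By Lemma 2 with $\eta=w_j^2$, the total cost of these replacements is at most $C\sum_jw_j^{1/2}w_j^{1/2}=C$.

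We now build a network in which a point of $Z_l$ is represented by a vertex whose Green function is of order at most $l$. Let $l^*=\max_il(i)$ and $h=8^{-l^*}$. Start with $V_0=h\mathbb Z^2\cap(-2,2)^2$, with unit conductances and grounded boundary. Denote its energy by $\mathcal E_0$. Its Green function satisfies the classical estimate (see [12, Chapters 4 and 6])

$$G_0(x,x')\le C\log\frac{10}{|x-x'|+h}.\tag{11}$$

For $1\le l\le l^*$ and $y\in Z_l$, let $\sigma_{y,l}$ be the uniform probability on $\{x\in V_0:|x-y|_\infty\le8^{-l}\}$. By (11), $\|\sigma_{y,l}\|_{G_0}^2\le Cl$. Add a vertex $(y,l)$, joined to each $x\in V_0$ with conductance $\sigma_{y,l}(x)$. The resulting network has energy

$$\mathcal E(v)=\mathcal E_0(v)+\sum_{y,l}\sum_x\sigma_{y,l}(x)\big(v(y,l)-v(x)\big)^2.$$

If $\mathcal E(v)\le1$, then $|\langle\sigma_{y,l},v\rangle|\le C\sqrt l$ and $|v(y,l)-\langle\sigma_{y,l},v\rangle|\le1$. Consequently,

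$$\|\sigma_{y,l}\|_G+\|\delta_{(y,l)}\|_G\le C\sqrt l.\tag{12}$$

Extend $g_t$ by $g_t(y,l)=g_t(y)$. The Lipschitz bound gives $\mathcal E(g_t)\le C+C\sum_l4^l64^{-l}\le C$. By concavity, the lattice edges contribute a nonnegative amount to $Lg_t$. Along an edge at $(y,l)$, the function $g_t$ changes by at most $9\cdot8^{-l}$. Thus

$$Lg_t\ge-b,\qquad b:=9\sum_{y,l}8^{-l}\big(\delta_{(y,l)}+\sigma_{y,l}\big).$$

By (12), $\mathcal E(Gb)^{1/2}=\|b\|_G\le C\sum_l4^l8^{-l}\sqrt l\le C$.

The functions $g_t+Gb$ are therefore superharmonic, nonincreasing in $t$ and of energy at most $C$. Since $Gb$ does not depend on $f$, Theorem 1 at the vertices $(y_i',l(i))$ and (12) give

$$\mathrm E\sup_f\sum_i\varepsilon_ia_i'g_{t_i}(y_i')\le C\Big(\sum_jw_jl_j\Big)^{1/2}\le C\,\mathcal H(w)^{1/2}.\qquad\square$$

### 4.2. The lower bound

The next proof builds a test function one scale at a time, stopping where its derivatives become large. This idea comes from Ajtai *et al.* [1]; see also Talagrand [16]. Here it is carried out on parabolic cells, after a change of the radial variable adapted to $w$.

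**Proposition 2.** *Let $d=3$ and $\mathrm E|X|^{2r}<\infty$, and assume* (A). *For $w$ in (2) and every $J\ge j_0$,*

$$\gamma_r(P)\ge c\,\mathcal H\big((w_j)_{j_0\le j\le J}\big)^{1/2},$$

*where $c>0$ depends only on $r$, $c_0$ and $\Sigma$.*

**Proof.** After a rotation, $\Sigma$ contains the directions of $(y,1)$ for $y\in[0,\alpha]^2$, with some $\alpha\in(0,1]$. Let $\nu$ be the measure $\mathrm E[|X|^{2r};\log|X|\in du]$ restricted to $[j_0,J+1)$, which we may assume is nonzero. Both sides of the comparison below scale like the square root of its mass, so we normalize that mass to 1. In this proof, we write

$$w_j=\nu([j,j+1)),\qquad\lambda_j=\log(e/w_j),\qquad H=\sum_jw_j\lambda_j.$$

*Step 1: the change of variable.* Define

$$m(u)=\frac1{4\pi}\sum_j\frac{w_j(1+\lambda_j/H)}{\cosh((u-j)/2)},\qquad\tau(u)=\int_{-\infty}^um,\qquad m_j=\int_j^{j+1}m.$$

Then $\tau$ maps $\mathbb R$ onto $(0,1)$, $m\le1/4$, and $|m'|\le m/2$. For $u\in[j,j+1)$,

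$$e^{-1/2}m_j\le m(u)\le e^{1/2}m_j,\qquad m(u)\ge cw_j(1+\lambda_j/H).\tag{13}$$

Let $\mathcal V$ be the set of smooth functions $v(y,\tau)$ on $[0,\alpha]^2\times(0,1)$ that satisfy, at every point $(y,\tau(u))$,

$$|v|+|\nabla_yv|+|D_y^2v|+|v_\tau|+\sqrt{m(u)}\,|\nabla_yv_\tau|+m(u)|v_{\tau\tau}|\le\tfrac1{10}.\tag{14}$$

*Step 2: each $v\in\mathcal V$ gives a convex function.* The function $k(y,u)=\tau(u)+v(y,\tau(u))$ satisfies

$$k_u+k_{uu}\ge m/3,\qquad|k_u|+|k_{uu}|\le3m,\qquad|\nabla_yk_u|\le\sqrt m.$$

Let $\psi(y)=\frac12\log(1+|y|^2)$. For a small absolute constant $c_1>0$, put

$$g(y,p)=1+|y|^2+c_1k(y,p+\psi(y)),\qquad f_v(ty,t)=t\,g(y,\log t).$$

The second derivative of $f_v$ in the direction $(\xi,\zeta)\in\mathbb R^2\times\mathbb R$ is

$$t^{-1}\big(D_y^2g[\xi',\xi']+2\zeta\,\nabla_yg_p\cdot\xi'+\zeta^2(g_p+g_{pp})\big),\qquad\xi'=\xi-\zeta y.$$

We have $D_y^2g\ge(2-Cc_1)\,\mathrm{Id}$, $|\nabla_yg_p|\le Cc_1\sqrt m$ and $g_p+g_{pp}\ge c_1m/3$. For $c_1$ small, $f_v$ is thus convex on the cone over $[0,\alpha]^2\times\{1\}$. Its gradient $(\nabla_yg,\ g-y\cdot\nabla_yg+g_p)$ is bounded by an absolute constant $C_1$. Extending $f_v$ by the supremum of its tangent planes, we get $f_v/C_1\in\mathcal C$.

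On the cone, $f_v(x)\ge c|x|$. Hence, for $x=t(y,1)$,

$$|f_v(x)^r-f_{v'}(x)^r|\ge c|x|^r\,|v-v'|\big(y,\tau(\log|x|)\big).$$

Let $\mathbb W$ be isonormal on $L^2(dy\otimes\nu)$, and regard each $v$ as a function of $(y,u)$. By (A) and the Sudakov–Fernique inequality, it suffices to find a random $v\in\mathcal V$, with finitely many possible values, such that $\mathrm E\mathbb W(v)\ge c\sqrt H$.

*Step 3: amplitudes.* For $l\ge0$, let $\nu_l$ be the image under $\tau$ of the restriction of $\nu$ to $\{m\le4^{-l}\}$. Only finitely many $\nu_l$ are nonzero. For a 4-adic interval $I\subset[0,1)$ of length $4^{-l}$, put

$$\delta_I^2=\frac{\nu_l(I)}{H|I|}.$$

We claim that

$$\sum_I\delta_I^2|I|\ge\frac13,\qquad\sum_{I'\subset I}\delta_{I'}^2|I'|\le C|I|\quad\text{for every }I.\tag{15}$$

The first sum is at least $H^{-1}\int\log_4(1/m)\,d\nu$. The integral is at least 1. Since $\sum_jm_j=1$, (13) and (3) show that it is also at least $(H-3/2)/\log4$. The larger of these two numbers is at least $H/3$.

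For the second sum, a block $[j,j+1)$ contributes only if it contains some $u$ with $\tau(u)\in I$ and $m(u)\le|I|$. By (13), its image under $\tau$ then has length $m_j\le2|I|$. These images are disjoint and meet $I$, so their total length is at most $5|I|$. Again by (13), block $j$ appears in at most $C\lambda_j$ levels, and so contributes at most $Cw_j\lambda_j/H\le Cm_j$. This proves (15). In particular, $\delta_I\le C$.

*Step 4: the random function.* A cell of level $l$ is a set $Q=S\times I$, where $S$ is one of the $4^l$ dyadic subsquares of $[0,\alpha]^2$ of side $\alpha2^{-l}$, $|I|=4^{-l}$ and $\delta_I>0$. Let $\chi_S$ equal 1 on the left half of $S$, $-1$ on its right half, and 0 elsewhere. The functions

$$\chi_Q(y,u)=\chi_S(y)\,I_{\{\tau(u)\in I,\ m(u)\le4^{-l}\}}$$

are orthogonal in $L^2(dy\otimes\nu)$. Hence the variables $\xi_Q=\mathbb W(\chi_Q)/\|\chi_Q\|_2$ are independent and standard normal.

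Fix a nonzero smooth $\beta\ge0$ supported in $(0,\alpha/2)\times(0,\alpha)$. Fix also a smooth $\tilde\beta$ supported in $(-1,2)$ and equal to 1 on $[0,1]$. If $(y_S,\tau_I)$ is the lower corner of $Q$, set

$$\beta_Q(y,\tau)=4^{-l}\beta\big(2^l(y-y_S)\big)\,\tilde\beta\big(4^l(\tau-\tau_I)\big).$$

A direct computation gives

$$\langle\beta_Q,\chi_Q\rangle/\|\chi_Q\|_2=c\sqrt H\,\delta_I\,4^{-l}|I|.\tag{16}$$

Write $Dv=(D_y^2v,v_\tau)$, let $x_Q$ be the center of $Q$, and let $K\ge1$. Starting from $v_0=0$, define

$$v_{l+1}=v_l+\sum_{Q\text{ of level }l}\theta_Q\operatorname{sgn}(\xi_Q)\,\delta_I\beta_Q,\qquad\theta_Q=I_{\{|Dv_l(x_Q)|\le K\}}.$$

Let $v$ be the final function.

At most three bumps of each level are nonzero at a given point, so $|Dv_{l+1}-Dv_l|\le C$. On the support of a bump of level $l$, the oscillation of $Dv_l$ is at most $C\sum_{k<l}2^{k-l}\le C$. Thus $Dv_l$ is modified only where $|Dv_l|\le K+C$, and $|Dv|\le K+C$ everywhere. Summing geometric series, $|v|+|\nabla_yv|\le C$.

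As a function of $\tau$, $m$ is $\frac12$-Lipschitz. Hence $m\le2\cdot4^{-l}$ on the support of every bump of level $l$. It follows that $|v_{\tau\tau}|\le C/m$ and $|\nabla_yv_\tau|\le C/\sqrt m$. We conclude that $v/(CK)$ satisfies (14).

*Step 5: the expected value.* The variables $\theta_Q\operatorname{sgn}(\xi_Q)$ are orthogonal. Let $3I'$ denote the concentric triple of $I'$. By Chebyshev's inequality,

$$\mathrm P(\theta_Q=0)\le\frac C{K^2}\sum_{I':\ |I'|>|I|,\ I\subset3I'}\delta_{I'}^2.$$

The variable $\xi_Q$ is independent of the pair formed by $\theta_Q$ and the component of $\mathbb W(\beta_Q)$ orthogonal to $\xi_Q$. By (16), and then the second inequality in (15),

$$\mathrm E\mathbb W(v)=c\sqrt H\sum_Q\delta_I^2\,4^{-l}|I|\,\mathrm P(\theta_Q=1)\ge c\sqrt H\Big(1-\frac C{K^2}\Big)\sum_I\delta_I^2|I|.$$

Choosing $K$ large and using the first inequality in (15) completes the proof. □

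### 4.3. Limit theorems

**Proof of Theorem 2.** Assume (a). Let $\mathbb I_{n,J}$ be the process obtained by replacing $f^{\langle r\rangle}$ with $f^{\langle r\rangle}I_{\{|x|\ge e^J\}}$, where $J=-\infty$ is allowed. The map $s\mapsto|s|^{r-1}s$ is $r$-Lipschitz on $[-1,1]$. We apply symmetrization, contraction, and Proposition 1 conditionally on the sample, with $a_i=|X_i|^r$. Absolute values cost only a factor 2, because $0\in\mathcal C$. By (3) and Jensen's inequality,

$$\sup_n\mathrm E\|\mathbb I_{n,J}\|\le\begin{cases}Cr\big(\sum_{j\ge J}w_j\big)^{1/2},&d\le2,\\[1mm] Cr\big(\sum_{j\ge J}w_j\log(e|w|/w_j)\big)^{1/2},&d=3.\end{cases}\tag{17}$$

Taking $J=-\infty$ gives (c), and hence (d).

For finite $J$, the process $\mathbb I_n^{[r]}-\mathbb I_{n,J}$ is indexed by a uniformly bounded class. By (4), its bracketing entropy is $O(\epsilon^{-d/2})$, with $d/2<2$. This process therefore converges weakly [18, Section 2.5]. The right-hand side of (17) tends to zero as $J\to\infty$, so $\mathbb I_n^{[r]}$ is tight. The finite-dimensional central limit theorem now gives (b).

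Each of (b) and (c) implies (d), so assume (d). Taking $f(x)=|x|$ gives $\mathrm E|X|^{2r}<\infty$, by the converse of the central limit theorem on the line. This finishes the case $d\le2$.

Let $d=3$. By finite-dimensional convergence, there is $M$ such that the limiting Gaussian vector satisfies $\mathrm P(\max_{f\in F}|\mathbb I_P^{[r]}(f)|\le M)\ge3/4$ for every finite $F$. Gaussian integrability then bounds the expected maxima uniformly in $F$. If $\xi$ is an independent standard normal variable, $\mathbb I_P^{[r]}(f)+\xi Pf^{\langle r\rangle}$ has the same finite-dimensional laws as $\mathbb W_P(f^{\langle r\rangle})$. Hence $\gamma_r(P)<\infty$.

Under (A), Proposition 2 yields $\mathcal H((w_j)_{j\ge j_0})<\infty$. The remaining terms of $\mathcal H(w)$ are summable, because $w_j\le e^{2r(j+1)}$. □

**Remark 1.** Taking $q_j$ proportional to $(1+|j|)^{-2}$ in (3), we see that in $\mathbb R^3$ the condition

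$$\mathrm E\big[|X|^{2r}\log\log(e^e+|X|)\big]<\infty\tag{18}$$

implies (a). If $(w_j)$ is eventually nonincreasing and summable, then $w_j=O(1/j)$, and (18) is equivalent to (a).

The factor $\log\log$ cannot be replaced by any nonnegative $\omega(t)=o(\log\log t)$. To see this, choose integers $N_k\ge2N_{k-1}$ such that

$$M_k:=1+\max_{N_k\le j<2N_k}\omega(e^j)\le k^{-2}\log N_k.$$

Put $w_j=1/(k^2M_kN_k)$ for $N_k\le j<2N_k$, and $w_j=0$ otherwise. Let $X$ be rotation invariant, with $\mathrm P(|X|=e^j)=e^{-2rj}w_j$ and the remaining mass at 0. Then $\mathrm E[|X|^{2r}(1+\omega(|X|))]<\infty$, while each block contributes at least 1 to $\mathcal H(w)$.

**Remark 2.** Let $r=1$, and let $X$ be rotation invariant, with

$$\mathrm P(|X|>t)=t^{-2}(\log t)^{-1}(\log\log t)^{-\beta}\qquad\text{for large }t.$$

Then $w_j\asymp j^{-1}(\log j)^{-\beta}$. The process converges exactly for $\beta>1$ in the plane, and exactly for $\beta>2$ in $\mathbb R^3$. Condition (1) fails for every $\beta$.

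The law of the iterated logarithm needs no entropy condition.

**Theorem 3.** *If $d\le3$, $r\ge 1$ and $\mathrm E|X|^{2r}<\infty$, then almost surely*

$$\limsup_{n\to\infty}\frac{\|\mathbb I_n^{[r]}\|}{\sqrt{2\log\log n}}=\sup_{f\in\mathcal C}\big(\operatorname{Var}f^{\langle r\rangle}(X)\big)^{1/2}.$$

**Proof.** Using Lemma 1 in the derivation of (17), we obtain for $n\ge3$

$$\mathrm E\|\mathbb I_{n,J}\|\le Cr\Big(\log\log n\sum_{j\ge J}w_j\Big)^{1/2}.\tag{19}$$

For finite $J$, the process $\mathbb I_n^{[r]}-\mathbb I_{n,J}$ is tight. Hence $\|\mathbb I_n^{[r]}\|/\sqrt{\log\log n}\to0$ in probability.

We now apply a theorem of Kuelbs [11] (see also [13, Chapter 8]). Let $S_n$ be the partial sums of independent copies of a centered variable $Z$ in a separable Banach space. If $\mathrm E\|Z\|^2<\infty$ and $S_n/\sqrt{n\log\log n}\to0$ in probability, then almost surely

$$\limsup_n\frac{\|S_n\|}{\sqrt{2n\log\log n}}=\sup_{\|\phi\|\le1}\big(\mathrm E\phi(Z)^2\big)^{1/2}.$$

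In $C(\mathcal C)$, Minkowski's inequality reduces this supremum over the dual ball to point evaluations. □

## 5. An application to estimate stop-loss distances

Theorem 2 gives the limit law of the plug-in estimator of $T(P,Q)$, centered at the true value. No uniqueness of the optimal test function is needed.

**Corollary 1.** *Let $d\le3$, and let $P$ and $Q$ satisfy* (a) *with $r=1$. For independent samples of sizes $n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$,*

$$\sqrt{\frac{nm}{n+m}}\big(T(P_n,Q_m)-T(P,Q)\big)\to_{\mathrm d}\max_{f\in\mathcal M}\mathbb D(f).$$

*Here $\mathcal M=\{f\in\mathcal C:Pf-Qf=T(P,Q)\}$, and $\mathbb D=\sqrt{1-\lambda}\,\mathbb I_P^{[1]}-\sqrt\lambda\,\mathbb I_Q^{[1]}$ with independent terms. For $\mathrm{SL}$ in place of $T$, the limit is the maximum of $s\mathbb D(f)$ over the pairs $(s,f)\in\{\pm1\}\times\mathcal C$ with $s(Pf-Qf)=\mathrm{SL}(P,Q)$.*

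**Proof.** For continuous functions on a compact space, $t_n(\max(\Delta+D_n/t_n)-\max\Delta)$ tends to the maximum of $D$ over the maximizers of $\Delta$, whenever $D_n\to D$ uniformly and $t_n\to\infty$ (see [4]). Combine this with Theorem 2 and the extended continuous mapping theorem. □

In $\mathbb R^3$, no estimator avoids the iterated logarithm in (19).

**Theorem 4.** *Let $\mathcal P$ be the set of laws on $\mathbb R^3$ with $\mathrm E|X|^2\le1$. There are absolute constants $c,C>0$ such that, for all large $n$,*

$$c\sqrt{\frac{\log\log n}n}\le\inf_{\hat P}\sup_{P\in\mathcal P}\mathrm E\,\mathrm{SL}(\hat P,P)\le\sup_{P\in\mathcal P}\mathrm E\,\mathrm{SL}(P_n,P)\le C\sqrt{\frac{\log\log n}n},$$

*where the infimum is over all estimators based on $n$ observations.*

**Proof.** The upper bound is (19) with $r=1$ and $J=-\infty$.

For the lower bound, let $J=\lfloor(\log n)/10\rfloor$. Let $R$ equal $e^j$ with probability $e^{-2j}/J$ for $1\le j\le J$, and 0 otherwise. Let $U$ be uniform on $S^2$ and independent of $R$. By Proposition 2, the law of $RU$ has $\gamma_1\ge c\sqrt{\log J}$.

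Round $U$ to a point $U'$ of a $J^{-2}$-net of $S^2$ with at most $CJ^4$ points, and let $P$ be the law of $RU'$. Lemma 2, applied to each shell, gives

$$\gamma_1(P)\ge c\sqrt{\log J}-CJ\cdot J^{-1/2}J^{-1/2}=c\sqrt{\log J}-C.$$

The law $P$ belongs to $\mathcal P$. It has at most $CJ^5$ atoms, all of norm at most $e^J$.

Replace the sample size $n$ with an independent Poisson variable of mean $n$. This changes $\mathrm E\sup_f|\sum_if(X_i)-nPf|$ by at most $\sqrt n$. The counts $N_x$ at the atoms become independent Poisson variables. By the mean central limit theorem [7] and infinite divisibility, they can be coupled with independent standard normal variables $\xi_x$ so that

$$\mathrm E\big|N_x-nP\{x\}-\sqrt{nP\{x\}}\,\xi_x\big|\le C.$$

Therefore, for large $n$,

$$\sqrt n\,\mathrm E\,\mathrm{SL}(P_n,P)\ge\gamma_1(P)-1-CJ^5e^Jn^{-1/2}\ge c\sqrt{\log\log n}.\tag{20}$$

To treat arbitrary estimators, let $Q$ be the empirical measure of $2n$ independent points with law $P$. Draw the $n$ observations from $Q$ by sampling indices with replacement. At least $n$ indices remain unused. Resample $n$ of the corresponding points independently from $P$, and call the new measure $Q'$. The pairs $(\hat P,Q)$ and $(\hat P,Q')$ have the same law, and $\mathrm{SL}(Q,Q')\le2e^J$. The triangle and Jensen inequalities give

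$$2\,\mathrm E\min\{\mathrm{SL}(\hat P,Q),2e^J\}\ge\mathrm E\,\mathrm{SL}(Q,Q')\ge\tfrac12\mathrm E\,\mathrm{SL}(P_n,P).$$

By Chebyshev's inequality, the second moment of $Q$ exceeds 2 with probability at most $e^{2J}/n$. This event contributes $O(e^{3J}/n)=o(n^{-1/2})$ to the left-hand side. Together with (20), this proves the lower bound over laws with second moment at most 2. Rescaling by $\sqrt2$ completes the proof. □

## 6. Concluding remarks

*The role of the dimension*: The functions $f(t\,\cdot)/t$ form a monotone family of convex functions of the $d-1$ angular variables. Theorem 1 measures such families by a Green function in dimension $d-1$. This function is bounded for $d=2$ and logarithmic for $d=3$. Resolving shell $j$ at a scale that is a power of $w_j$ then produces the term $w_j\log(1/w_j)$.

*Degenerate directions*: For laws on $\mathbb R^3$ that do not satisfy (A), we have proved only that finite entropy is sufficient. It is not necessary for laws carried by a plane. An exact criterion for all laws on $\mathbb R^3$ would have to involve the joint distribution of $|X|$ and $X/|X|$, and we do not obtain one here.
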